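# Linear Regression When Every Subject Has Its Own Nonignorable Missingness Mechanism and Its Own Error Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear regression for repeated measurements when each subject has its own unknown error density and its own unknown response probability as a function of the outcome. Both functions are positive and stay the same across visits, and visits are independent given the subject. This is a shadow variable model in which the common causes of outcome and response are unmeasured. For linear trends over equally spaced visits, and for other designs with a parallelogram structure, we prove that the regression coefficient is identified, including its scale. Four visits suffice if the error densities are log-concave, and eight suffice if they are only uniformly bounded. No bounded design with three visits suffices, even with normal errors. With log-concave errors, and under boundedness, local positivity and relevance conditions, an estimator that uses no working model or bandwidth converges at rate $N^{-1/3}$. This rate is minimax for four equally spaced visits. For fixed scalar designs, no number of visits permits uniform root-$N$ estimation once normal error variances differ between subjects. With a common variance, we characterize the fixed scalar designs that identify the coefficient.

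## 1 Introduction

Whether a measurement is recorded often depends on the value it would have taken. A patient may skip a questionnaire on a bad day, or return it only then. Such missingness is nonignorable, and a regression fitted to the recorded values is generally biased. The dependence is hard to model because it involves the values that were not seen.

A standard route to identification is a shadow variable $Z$, which predicts the outcome $Y$ but is independent of the response indicator given $Y$ and other covariates $U$ (Tang, Little and Raghunathan, 2003; d'Haultfœuille, 2010; Zhao and Shao, 2015). For a parametric outcome model, Zhao and Ma (2022) constructed estimating equations that remain unbiased under an arbitrary working model for the mechanism $\pi(y,u)$. Identification with an unknown error distribution was studied by d'Haultfœuille (2010), Miao, Tchetgen Tchetgen and Geng (2015) and Zhang et al. (2016).

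These methods require $U$ to be measured. Subjects who agree on the recorded covariates are compared as if they shared one mechanism. The comparison fails when an unrecorded trait, such as frailty, affects both the outcome and the way response depends on it. We ask whether the mechanism can still be bypassed when $U$ is unobserved and each subject is scheduled for a few visits.

The longitudinal literature gives partial answers. Missingness driven by random effects (Wu and Carroll, 1988) or by the outcome (Diggle and Kenward, 1994) is usually modeled parametrically. Skrondal and Rabe-Hesketh (2014) showed that conditional likelihood protects logistic regression against missingness that depends on outcomes and subject effects. For continuous outcomes, conditioning on order statistics also removes the mechanism (Kalbfleisch, 1978; Liang and Qin, 2000). However, it needs a parametric model, and in the normal model it recovers only $\beta/\sigma^2$. Among fixed effects methods, Honoré (1992) requires a known truncation rule, and Kyriazidou (1997) requires an index model for selection.

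We let each subject have its own positive error density and its own positive mechanism. Both are constant over visits, and visits are independent given the subject. For a linear trend over equally spaced visits, our main findings are the following.

1. Four visits identify $\beta$ if the error densities are log-concave. Eight identify it if they are uniformly bounded, whatever their shapes. Three do not, even with normal errors.
2. With four visits and log-concave errors, a sign-based estimator converges at rate $N^{-1/3}$ under boundedness, local positivity and relevance conditions. The mechanisms need no smoothness, and the rate cannot be improved under these conditions.
3. For a scalar trend, normal errors with a common variance permit root-$N$ estimation of $\beta\ne0$ from four visits. With subject-specific variances, no number of visits gives this rate uniformly.

To our knowledge, point identification with both functions unknown and subject-specific is new. The argument compares the change from visit 1 to visit 4 with the change from visit 2 to visit 3. Their observed densities agree at a point that depends on $\beta$ but on neither unknown function.

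Several ideas come from earlier work. The use of symmetry and log-concavity follows Honoré (1992). Our criterion is of the maximum score type (Manski, 1987), and its rate is obtained as in Kim and Pollard (1990). The negative results perturb the distribution of the heterogeneity, in the spirit of Chamberlain (2010) and Bonhomme (2012).

Section 2 gives the model and the identification theorem. Sections 3 and 4 treat log-concave and general errors. Section 5 treats normal errors with a common variance, and Section 6 discusses limitations. All proofs are in the Appendix.

## 2 Notations and Assumptions

A subject has covariates $Z=(Z_1,\dots,Z_T)$ with $Z_t\in\mathbb R^p$, outcomes $Y_t$ and response indicators $R_t$. We observe $N$ independent copies of $(Z_t,R_t,R_tY_t)_{t\le T}$, with $T$ fixed. The subject also has an unobserved characteristic $U$, of any dimension, whose joint distribution with $Z$ is unrestricted. Given $(Z,U)$, the pairs $(Y_t,R_t)$ are independent, and

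$$
f_{Y_t\mid Z,U}(y)=g_U(y-Z_t^\top\beta),\qquad \mathrm{pr}(R_t=1\mid Y_t,Z,U)=\pi_U(Y_t). \tag{2.1}
$$

The densities $g_u(e)$ and the mechanisms $\pi_u(y)$ are unknown, jointly measurable and positive. We do not center $g_U$, so it absorbs a subject-specific intercept. Thus $Z_t$ is a shadow variable given $U$, but it need not be one given any observed quantity.

Write $m_t=Z_t^\top\beta$ and $p_t(y)=g_U(y-m_t)\pi_U(y)$. For $A\subset\{1,\dots,T\}$, let

$$
q_A(y_A\mid Z)=E\Big\{\prod_{t\in A}p_t(y_t)\,\Big|\,Z\Big\}. \tag{2.2}
$$

This is the density of $(Y_t)_{t\in A}$ on the event that all these outcomes are observed, so the observed law determines it almost everywhere. We call $\beta$ *identifiable* in a class of specifications if any two members with the same observed law have the same $\beta$.

Put $V=Z_2-Z_1$ and $W=Z_3-Z_1$. We use two design conditions.

* **(D4)** $T\ge4$, $Z_1+Z_4=Z_2+Z_3$ almost surely, and $\mathrm{pr}\{(V^\top b)(W^\top b)\neq0\}>0$ for every $b\ne0$.
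* **(D8)** $T\ge8$, (D4) holds, and $H=Z_{t+4}-Z_t$ is the same for $t=1,\dots,4$.

The leading example is the growth model $Z_t=tX$, where the baseline vector $X$ has nonsingular $E(XX^\top)$. It may contain a constant and a treatment indicator. Here $V=X$, $W=2X$ and $H=4X$.

Let $v=V^\top\beta$ and $w=W^\top\beta$. If $Z_1+Z_4=Z_2+Z_3$, substitution gives

$$
\Delta_1(y,d)\equiv p_1(y)p_4(y+d)-p_2(y)p_3(y+d)=\pi_U(y)\pi_U(y+d)\,\Gamma(y-m_2,\,d-w), \tag{2.3}
$$

where

$$
\Gamma(e,c)=g_U(e+v)g_U(e+c)-g_U(e)g_U(e+v+c).
$$

The mechanism enters (2.3) only through a positive factor.

**Lemma 1.** *For any positive density $g_U$, the function $\Gamma(\cdot,c)$ vanishes almost everywhere if and only if $vc=0$. If $g_U$ is log-concave, then $vc\,\Gamma(e,c)\ge0$ for all $e$ and $c$.*

Let $D_{tt'}=Y_{t'}-Y_t$. Let $f_{tt'}(d\mid Z)$ be its density on the event $R_tR_{t'}=1$, not normalized to integrate to one. Then

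$$
f_{14}(d\mid Z)-f_{23}(d\mid Z)=E\Big\{\int\Delta_1(y,d)\,\mathrm dy\,\Big|\,Z\Big\}. \tag{2.4}
$$

With log-concave errors, this difference has the sign of $v(d-w)$. The two observed densities therefore cross exactly once, at $W^\top\beta$, whenever $v\ne0$.

**Theorem 1 (Identifiability).** *Assume model (2.1).*

*(a) Under (D4), $\beta$ is identifiable among specifications in which every $g_u$ is log-concave.*

*(b) Under (D8), $\beta$ is identifiable among specifications with $\sup_{u,e}g_u(e)<\infty$.*

*(c) Let $T\le3$, let $Z$ have any distribution with bounded support, and let $\beta_0\neq0$. For all small $\delta>0$, there are specifications with coefficients $\beta_0$ and $(1+\delta)\beta_0$ that have the same observed law. In each, the $g_u$ are normal with a common variance.*

The mechanisms constructed in (c) are smooth and positive, and tend to zero in the tails.

**Remark 1.** The proofs of (a) and (b) use one value of $Z$ at a time. Suppose we admit only specifications whose observed law given $Z=z$ is weakly continuous on the support of $Z$. Then it suffices that, for each $b\neq0$, some support point satisfies the linear relations in (D4) or (D8) and has $(V^\top b)(W^\top b)\ne0$. This covers continuous covariates whose support contains the $T$-fold product of a nonempty open set.

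**Remark 2.** Parts (a) and (b) also hold if the response probability is $\pi_U(Y_t)\exp(\gamma_U^\top Z_t)$ with $\gamma_U$ unknown. This only multiplies (2.3), and its analogue for visits 5 to 8, by positive factors free of $(y,d)$. For example, each subject's willingness to respond may decline at its own exponential rate.

## 3 Proposed Estimator under Log-Concave Errors

### 3.1 Estimation Procedure

We choose the coefficient that best predicts the sign of (2.4). Let $\mathrm{sgn}(x)=1$ for $x\ge0$ and $-1$ otherwise. Let $\mathcal B$ be a known compact set containing $\beta$.

**Algorithm 1: Four visits**

*Step 1.* For each subject, compute $V$, $W$ and whichever of $D_{14}$ and $D_{23}$ are available.

*Step 2.* For $b\in\mathcal B$, form the score

$$
\psi(b)=\mathrm{sgn}(V^\top b)\big\{R_1R_4\,\mathrm{sgn}(D_{14}-W^\top b)-R_2R_3\,\mathrm{sgn}(D_{23}-W^\top b)\big\}.
$$

*Step 3.* Let $\widehat\beta$ maximize $\sum_{i=1}^N\psi_i(b)$ over $\mathcal B$.

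The criterion takes finitely many values, so a maximizer exists. Subjects with only one complete pair must be kept, because (2.4) does not condition on responses at the other visits.

### 3.2 Theoretical Property

Fix $K\ge1$ and consider the following conditions.

* **(A1)** Almost surely, $Z_1+Z_4=Z_2+Z_3$ and $\|V\|,\|W\|\le K$. Also $\|b\|\le K$ on $\mathcal B$.
* **(A2)** Every $g_u$ is log-concave and bounded by $K$. Given $Z$, the following event has probability at least $1/K$. There is an interval $I$ across which $(\log g_U)'$ falls by at least $1/K$, and $g_U,\pi_U\ge1/K$ within distance $5\bar m+2$ of $I$, where $\bar m=\max_{t\le4}|m_t|$.
* **(A3)** The smallest eigenvalue of $E(|v|WW^\top)$ is at least $1/K$, and $\mathrm{pr}(|v|\le x)\le Kx$ for all $x>0$.

Condition (A2) bounds the mechanism below only for a fraction of the subjects, and only on a bounded range. For a fixed scalar design satisfying (D4), condition (A3) holds for some $K$ exactly when $\beta\neq0$.

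**Lemma 2.** *Under (A1) and (A2), $|f_{14}(d\mid Z)-f_{23}(d\mid Z)|\ge K^{-6}|v|\,|d-w|$ whenever $|d-w|\le1$.*

**Theorem 2.** *Under (2.1) and (A1)–(A3), there is a constant $C$, depending only on $K$ and $p$, such that for all $N\ge1$ and $x>0$,*

$$
\mathrm{pr}\big(N^{1/3}\|\widehat\beta-\beta\|>x\big)\le Cx^{-3/2}.
$$

*In particular, $E\|\widehat\beta-\beta\|=O(N^{-1/3})$ uniformly over these specifications.*

The next theorem shows that the slow rate already arises with normal errors. Its infima are over all estimators.

**Theorem 3.** *(a) Let $T=4$, $Z=(-3,-1,1,3)$ and $\mathcal B=[1/2,1]$. There are $K_0,c_0>0$ such that, for $K\ge K_0$ and all $N$,*

$$
\inf_{\widetilde\beta}\sup\ \mathrm{pr}\big(|\widetilde\beta-\beta|\ge c_0N^{-1/3}\big)\ge\tfrac14 .
$$

*The supremum is over specifications that satisfy (A1)–(A3) and have every $g_u$ normal.*

*(b) Fix any $T$, any nonrandom scalar design and any $L>0$. There is a $K$ such that, for every $x>0$,*

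$$
\liminf_{N\to\infty}\ \inf_{\widetilde\beta}\sup\ \mathrm{pr}\big(N^{1/2}|\widetilde\beta-\beta|\ge x\big)\ge\tfrac12 .
$$

*The supremum is over specifications with $\beta\in[1/2,1]$, with $\pi_u\ge1/K$ on $[-L,L]$, and with $g_u$ normal with mean in $[-K,K]$ and variance in $[1/K,K]$.*

For four equally spaced visits, enlarging the error class from normal to log-concave therefore costs nothing in rate.

The crossing property also gives finite-sample inference. Consider a nonrandom scalar design and fix $\alpha\in(0,1)$. Put $h=(\log N/N)^{1/3}$, and cover $[-N,N]$ by $J\le 2N/h+2$ consecutive intervals $B_j$ of length $h$. Let $\xi_{ij}$ be the value for subject $i$ of

$$
R_1R_4\,1(D_{14}\in B_j)-R_2R_3\,1(D_{23}\in B_j).
$$

Set $\xi_{\cdot j}=\sum_i\xi_{ij}$ and $n_j=\sum_i|\xi_{ij}|$. Call $B_j$ *flagged* if $\xi_{\cdot j}^2>2n_j\log(2J/\alpha)$, and define

$$
\mathcal C=\{b:\text{ every flagged }B_j\text{ contains a }d\text{ with }\xi_{\cdot j}\,Vb\,(d-Wb)>0\}.
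$$

**Theorem 4.** *Assume (2.1), a nonrandom scalar design satisfying (D4), and log-concave errors. Then $\mathrm{pr}(\beta\in\mathcal C)\ge1-\alpha$ for every $N\ge2$. If (A1)–(A3) also hold, the diameter of $\mathcal C$ is $O_p\{(\log N/N)^{1/3}\}$.*

## 4 Proposed Estimator under General Errors

Without log-concavity, $\Gamma$ can change sign. Contributions to (2.4) can then cancel at a wrong value of $d$. Four further visits prevent this. Under (D8), with $\eta=H^\top\beta$,

$$
\Delta_2(y,d)\equiv p_5(y)p_8(y+d)-p_6(y)p_7(y+d)=\pi_U(y)\pi_U(y+d)\,\Gamma(y-\eta-m_2,\,d-w). \tag{4.1}
$$

Hence $\Delta_1(y,d)\Delta_2(y+\eta,d)$ is a positive multiple of $\Gamma(y-m_2,d-w)^2$, and these products cannot cancel. Since $\eta$ is unknown, we look for the $d$ at which $\Delta_1(\cdot,d)$ has zero cross moment with all values of $\Delta_2$. We state the procedure for a nonrandom scalar design.

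**Algorithm 2: Eight visits**

*Step 1.* With $h=(\log N/N)^{1/3}$, $d\in\mathbb R$ and $x\in\mathbb R^3$, compute for each subject

$$
\begin{aligned}
\phi_1(d,x)&=R_1R_4\,1(|D_{14}-d|\le h,\ Y_1\le x_1)-R_2R_3\,1(|D_{23}-d|\le h,\ Y_2\le x_1),\\
\phi_2(x)&=R_5R_8\,1(Y_5\le x_2,\ D_{58}\le x_3)-R_6R_7\,1(Y_6\le x_2,\ D_{67}\le x_3).
\end{aligned}
$$

*Step 2.* Set $\widehat F(d,x)=(2Nh)^{-1}\sum_{i=1}^N\phi_{1i}(d,x)\phi_{2i}(x)$.

*Step 3.* Let $\widehat\beta_{\rm gen}$ minimize $\sup_x|\widehat F(Wb,x)|$ over $b\in\mathcal B$.

We assume the following.

* **(B1)** The design is nonrandom and scalar and satisfies (D8), and $\beta\in\mathcal B\setminus\{0\}$.
* **(B2)** Every $g_u$ is absolutely continuous, and $\sup_u\int (g_u')^2/g_u<\infty$.

**Theorem 5.** *For each specification satisfying (2.1), (B1) and (B2),*

$$
\widehat\beta_{\rm gen}-\beta=O_p\{(\log N/N)^{1/3}\}.
$$

**Remark 3.** The errors may be skewed, multimodal or without moments, and their shapes may differ between subjects. The mechanisms need only be positive and measurable.

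## 5 Other Estimators

Suppose now that every $g_u$ is normal, with an arbitrary mean and a common unknown variance $\sigma^2$. Let the design $(z_1,\dots,z_T)$ be nonrandom and scalar, and write

$$
S_A=\sum_{t\in A}z_t,\qquad Q_A=\sum_{t\in A}z_t^2 .
$$

Call two sets of visits $A,B$ a *balanced pair* if $|A|=|B|$, $S_A=S_B$ and $Q_A\ne Q_B$. With equally spaced visits, $\{1,4\}$ and $\{2,3\}$ form one.

Let $k(y)=1(|y|\le1)$, and choose visits $t,t'$ with $z_t\neq z_{t'}$. Estimate $\theta=\beta/\sigma^2$ by the value $\widehat\theta$ of $\vartheta$ that minimizes the sample mean of

$$
R_tR_{t'}k(Y_t)k(Y_{t'})\exp\{-\vartheta(z_{t'}-z_t)D_{tt'}/2\}. \tag{5.1}
$$

Let $\bar G_A$ be the sample mean of $G_A(\widehat\theta)$, where $G_A(\vartheta)=\prod_{t\in A}R_tk(Y_t)e^{-\vartheta z_tY_t}$. For a balanced pair, define

$$
\widehat\beta_{\rm par}=\frac{2\log(\bar G_B/\bar G_A)}{\widehat\theta\,(Q_A-Q_B)} .
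$$

**Theorem 6.** *In model (2.1) with common-variance normal errors and a nonrandom scalar design, $\beta$ is identifiable if and only if the design has a balanced pair. If it has one and $\beta\ne0$, then $N^{1/2}(\widehat\beta_{\rm par}-\beta)$ converges in distribution to a centered normal law.*

**Remark 4.** If the outcome density $f$ were known, the mean of $Rk(Y)/f(Y\mid z)$ would be free of $z$ for every mechanism. The same linearity in $\pi$ underlies the estimating equations of Zhao and Ma (2022). An unknown intercept leaves a factor that is exponential in $z$. Products over a balanced pair cancel that factor too.

## 6 Discussion

In model (2.1), a few suitably spaced visits replace the measurement of the common causes of outcome and response. They also replace the parametric error model. With log-concave errors, four is the smallest number of visits for which this is possible with bounded covariates.

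The model has real restrictions. The covariate effect is a location shift shared by all subjects, and visits are independent given the subject. Serially correlated errors and permanent dropout are not covered. We estimate slopes and make no claim about the marginal mean of $Y$. The results are theoretical, and we have not studied the estimators numerically.

Two questions remain open. For uniformly bounded error densities, we have shown only that the least sufficient number of equally spaced visits lies between four and eight. For more than four visits, Theorem 3(b) excludes the root-$N$ rate but does not determine the minimax rate.

## Appendix

The letter $C$ denotes constants that may change from line to line, and $\mathbb P_N$ is the empirical measure. We use three standard facts.

* **(F1)** A VC-subgraph class with envelope $\bar f$ satisfies $E\sup_f|(\mathbb P_N-P)f|\le C(E\bar f^2/N)^{1/2}$, where $C$ depends only on the VC index (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).
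* **(F2)** Suppose $|f|\le1$ and $Ef^2\le\sigma^2\le1/4$ throughout a class whose $L^2$ covering numbers are bounded by a fixed polynomial in the inverse radius, uniformly over probability measures. Then $E\sup_f|(\mathbb P_N-P)f|\le C[\sigma\{\log(1/\sigma)/N\}^{1/2}+\log(1/\sigma)/N]$ (Chernozhukov, Chetverikov and Kato, 2014, Corollary 5.1).
* **(F3)** Suppose $P_0$ and $P_1$ have parameters $\delta$ apart, and their $N$-fold products have total variation distance $\epsilon$. Under one of them, any given estimator errs by at least $\delta/2$ with probability at least $(1-\epsilon)/2$. Moreover, $\epsilon^2\le\exp\{N\chi^2(P_1,P_0)\}-1$ (Tsybakov, 2009, Chapter 2).

Our function classes have Euclidean indices and are jointly Borel, which gives the measurability needed in (F1) and (F2).

### A.1 Proofs of Lemma 1 and Theorem 1(a), (b)

**Proof of Lemma 1.** Write $g=g_U$. If $vc=0$, then $\Gamma=0$. Suppose that $vc\ne0$ and $\Gamma(\cdot,c)=0$ almost everywhere. Then $\rho(e)=g(e+v)/g(e)$ has period $c$.

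The function $G(e)=\sum_{j\in\mathbb Z}g(e+jc)$ is positive, finite almost everywhere, and has period $c$. Periodicity of $\rho$ gives $G(e+v)=\rho(e)G(e)$. So $g/G$ is positive with period $v$, and $\int g/G=\infty$. But summing over periods of $G$ gives $\int g/G=\int_0^{|c|}G/G=|c|$, a contradiction.

If $\ell=\log g$ is concave, then $\Gamma(e,c)$ has the sign of

$$
\Lambda(e)=\ell(e+v)+\ell(e+c)-\ell(e)-\ell(e+v+c)=\int_0^c\{\ell'(e+x)-\ell'(e+v+x)\}\,\mathrm dx. \tag{A.1}
$$

Since $\ell'$ is nonincreasing, $vc\,\Lambda(e)\ge0$. ∎

**Proof of Theorem 1(a), (b).** We show that, for almost every $Z$, the observed law determines whether $v=0$, and determines $w$ when $v\ne0$.

This suffices. If $\widetilde\beta$ gives the same observed law, then $v(\widetilde w-w)=\widetilde v(\widetilde w-w)=0$ almost surely. Subtracting gives $(V^\top b)(W^\top b)=0$ almost surely for $b=\widetilde\beta-\beta$. By (D4), $b=0$.

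In case (a), Lemma 1 and positivity of $\pi_U$ show that (2.4) vanishes if $v=0$. Otherwise it has the strict sign of $v(d-w)$ for almost every $d$. This proves the claim.

In case (b), $E\{\Delta_1(y,d)\Delta_2(y',d')\mid Z\}$ is a signed sum of four densities of the form (2.2). Hence the observed law determines

$$
\Psi(d,d',\lambda)=E\Big\{\int\Delta_1(y,d)\Delta_2(y+\lambda,d')\,\mathrm dy\,\Big|\,Z\Big\}
$$

almost everywhere. Each of its four terms integrates a product of translates of four functions $p_t$, and $\|p_t\|_4^4\le(\sup_{u,e}g_u(e))^3$. Hölder's inequality, continuity of translation in $L^4$ and dominated convergence show that $\Psi$ is continuous. It is therefore determined everywhere.

If $v(d-w)=0$, then $\Psi(d,\cdot,\cdot)\equiv0$. Otherwise, (2.3), (4.1) and Lemma 1 give

$$
\Psi(d,d,\eta)=E\Big\{\int\pi_U(y)\pi_U(y+d)\pi_U(y+\eta)\pi_U(y+\eta+d)\,\Gamma(y-m_2,d-w)^2\,\mathrm dy\,\Big|\,Z\Big\}>0 .
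$$

Thus

$$
\Psi(d,\cdot,\cdot)\equiv0\quad\Longleftrightarrow\quad v(d-w)=0, \tag{A.2}
$$

which proves the claim. ∎

### A.2 Proofs of Lemma 2 and Theorems 2 and 4

**Proof of Lemma 2.** Put $c=d-w$ and work on the event in (A2). By (A.1), $|\Lambda|$ is the convolution of the measure $-\ell''$ with the indicators of two intervals. These intervals have lengths $|v|$ and $|c|$, and each has an endpoint at zero. Let $I'$ be the set of points within $|v|+|c|$ of $I$. Then

$$
\int_{I'}|\Lambda(e)|\,\mathrm de\ge|v||c|/K.
$$

We have $|v|,|w|\le2\bar m$ and $|c|\le1$. So for $e=y-m_2\in I'$, all arguments of $g_U$ and $\pi_U$ in (2.3) lie within $5\bar m+2$ of $I$. Both products in $\Gamma$ are then at least $K^{-2}$, which gives $|\Gamma|\ge K^{-2}|\Lambda|$. Therefore $\int|\Delta_1(y,d)|\,\mathrm dy\ge K^{-5}|v||c|$ on the event.

The event has conditional probability at least $1/K$. By Lemma 1, there is no cancellation in (2.4). ∎

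**Proof of Theorem 2.** Let $M(b)=E\psi(b)$, so that

$$
M(b)=E\int\mathrm{sgn}(V^\top b)\,\mathrm{sgn}(d-W^\top b)\,\{f_{14}(d\mid Z)-f_{23}(d\mid Z)\}\,\mathrm dd .
$$

Let $\mathcal E_b$ be the set of $d$ at which the product of signs differs from its value at $b=\beta$. Lemma 1 gives

$$
M(\beta)-M(b)=2E\int_{\mathcal E_b}|f_{14}-f_{23}|.
$$

If $\mathrm{sgn}(V^\top b)=\mathrm{sgn}(v)$, then $\mathcal E_b$ is the interval between $w$ and $W^\top b$. Otherwise it contains a half-line with endpoint $w$. Lemma 2, (A3) and the bound $|W^\top(b-\beta)|\le2K^2$ yield

$$
M(\beta)-M(b)\ge K^{-6}E\big[|v|\min\{|W^\top(b-\beta)|^2,1\}\big]\ge c_1\|b-\beta\|^2, \tag{A.3}
$$

where $c_1>0$ depends only on $K$.

Consider the class $\{\psi(b)-\psi(\beta):\|b-\beta\|\le\rho\}$. Its subgraphs are Boolean combinations of a bounded number of fixed sets and half-spaces. Its VC index is therefore bounded in terms of $p$. An envelope is

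$$
\bar f=4\cdot1\{\min(|v|,|D_{14}-w|,|D_{23}-w|)\le K\rho\}.
$$

Given $(Z,U)$, both full-data differences have densities bounded by $K$. Together with (A3), this gives $E\bar f^2\le C\rho$.

If $\rho/2<\|\widehat\beta-\beta\|\le\rho$, then by (A.3) the supremum of $|\mathbb P_N-P|$ over this class is at least $c_1\rho^2/4$. By (F1) and Markov's inequality, this has probability at most $C(N\rho^3)^{-1/2}$. Summing over $\rho=2^jxN^{-1/3}$, $j\ge1$, proves the tail bound. Integrating the tail bound gives the bound on the expectation. ∎

**Proof of Theorem 4.** Consider a cell $B_j$ and a sign $\varsigma\in\{-1,1\}$ such that $\varsigma v(d-w)\le0$ throughout $B_j$. Then $E(\varsigma\xi_{ij})\le0$ by Lemma 1. Given $n_j$, the variable $\varsigma\xi_{\cdot j}$ is a sum of $n_j$ independent signs with nonpositive mean. By Hoeffding's inequality, $B_j$ is flagged with sign $\varsigma$ with probability at most $\alpha/(2J)$. If $\beta\notin\mathcal C$, one of these at most $2J$ events occurs. This proves coverage.

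Under (A1)–(A3), we have $|v|\ge1/K$ and $|w|\le K^2$. Fix a constant $C_0$. For large $N$, choose one cell on each side of $w$, at distance between $C_0h$ and $(C_0+1)h$ from $w$. For each of them, $E\xi_{ij}$ has the sign of $v(d-w)$ on the cell, and

$$
|E\xi_{ij}|\ge K^{-7}C_0h^2,\qquad E\xi_{ij}^2\le2Kh .
$$

Since $Nh^3=\log N\to\infty$, Chebyshev's inequality applies. With probability tending to one, $n_j\le4KNh$, and $\xi_{\cdot j}$ has the correct sign and magnitude at least $K^{-7}C_0Nh^2/2$.

On this event, the flagging threshold for $|\xi_{\cdot j}|$ is at most $C(Nh\log N)^{1/2}=CNh^2$, with $C$ free of $C_0$. For large $C_0$, both cells are thus flagged, with opposite signs. Every $b\in\mathcal C$ must then satisfy $|Wb-w|\le(C_0+2)h$. ∎

### A.3 Proof of Theorem 5

By (B2) and the Cauchy–Schwarz inequality, $\|g_u\|_\infty$, $\|g_u'\|_1$ and $\|g_u'\|_2$ are bounded uniformly in $u$. Let $\|\cdot\|$ denote the supremum over $x$. Define

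$$
F(d,x)=E\Big\{\int_{-\infty}^{x_1}\Delta_1(y,d)\,\mathrm dy\int_{-\infty}^{x_3}\!\int_{-\infty}^{x_2}\Delta_2(y',d')\,\mathrm dy'\,\mathrm dd'\Big\}.
$$

Then $F_h(d,x)=E\widehat F(d,x)$ is the average of $F(\cdot,x)$ over $[d-h,d+h]$.

*Step 1: the zero is unique.* Continuity of translation in $L^2$ makes $d\mapsto\Delta_1(\cdot,d)$ continuous in $L^1$, with uniformly bounded norm. Since $\iint|\Delta_2|\le2$, the map $d\mapsto F(d,\cdot)$ is continuous in $\|\cdot\|$. Clearly $F(w,\cdot)=0$.

Conversely, suppose $F(d,\cdot)=0$. Then $E\{\Delta_1(y,d)\Delta_2(y',d')\}=0$ for almost all $(y,y',d')$. By continuity, $\Psi(d,\cdot,\cdot)\equiv0$. As $v\ne0$, (A.2) gives $d=w$.

*Step 2: the zero is simple.* Write $g=g_U$. We have

$$
\frac{\Gamma(e,c)}c=g(e+v)\frac{g(e+c)-g(e)}c-g(e)\frac{g(e+v+c)-g(e+v)}c .
$$

As $c\to0$, this converges in $L^1$ and in $L^2$ to

$$
\dot\Gamma(e)=g(e+v)g'(e)-g(e)g'(e+v),
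$$

with norms bounded uniformly in $U$ and $c$. Also, $\pi_U(\cdot+w+c)$ is bounded and converges locally in measure to $\pi_U(\cdot+w)$. Hence, in both norms,

$$
c^{-1}\Delta_1(y,w+c)\to\dot\Delta_1(y)=\pi_U(y)\pi_U(y+w)\dot\Gamma(y-m_2).
$$

The analogous limit holds for $\Delta_2$. By dominated convergence, $\|F(w+c,\cdot)-c\dot F\|=o(|c|)$, where $\dot F$ is defined like $F$ with $\dot\Delta_1$ in place of $\Delta_1$.

Suppose $\dot F=0$. Then $E\int\dot\Delta_1(y)\Delta_2(y+\lambda,d')\,\mathrm dy=0$ for almost all $(\lambda,d')$. By $L^2$ continuity, this holds for all $(\lambda,d')$. Take $\lambda=\eta$ and $d'=w+c$, divide by $c$, and let $c\to0$. This gives

$$
E\int\pi_U(y)\pi_U(y+w)\pi_U(y+\eta)\pi_U(y+\eta+w)\,\dot\Gamma(y-m_2)^2\,\mathrm dy=0 .
$$

So, almost surely, $\dot\Gamma=0$ almost everywhere and $g(e+v)/g(e)$ is constant. Integration shows that the constant is one. Then $g$ is a periodic density, which is impossible. Thus $\|\dot F\|>0$.

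*Step 3: the rate.* The functions $\phi_1\phi_2$ are bounded by one and have second moments at most $Ch$. They are built from a fixed number of indicators of boxes, so (F2) applies and gives

$$
\sup_d\|\widehat F(d,\cdot)-F_h(d,\cdot)\|=O_p[\{\log N/(Nh)\}^{1/2}]=O_p(h).
$$

Step 2 gives $\|F_h(w,\cdot)\|=O(h)$. With $\widehat w=W\widehat\beta_{\rm gen}$, the minimizing property then yields $\|F_h(\widehat w,\cdot)\|=O_p(h)$.

Since $F_h\to F$ uniformly for $d$ in compact sets, Step 1 gives $\widehat w\to w$ in probability. By Step 2,

$$
\|F_h(\widehat w,\cdot)\|\ge|\widehat w-w|\,\|\dot F\|-o_p(|\widehat w-w|+h).
$$

Hence $\widehat w-w=O_p(h)$. ∎

### A.4 Normal errors, and proofs of Theorem 6 and Theorem 1(c)

Take a scalar design. Suppose $g_U$ is normal with mean $\mu_U$ and variance $\sigma_U^2$. Set $\theta=\beta/\sigma_U^2$, $a=e^{-\theta\mu_U}$ and $\nu=\pi_Ug_U$. Then

$$
p_t(y)=\nu(y)\,a^{z_t}\exp\{\theta(z_ty-\beta z_t^2/2)\}. \tag{A.4}
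$$

The functions $q_A$ determine the observed law. Indeed, the density of observing exactly the visits in $A$, with values $y_A$, is

$$
E\Big\{\prod_{t\in A}p_t(y_t)\prod_{t\notin A}\Big(1-\int p_t\Big)\Big\}=\sum_{B\supset A}(-1)^{|B\setminus A|}\int q_B\,\mathrm dy_{B\setminus A}. \tag{A.5}
$$

All our negative results use the following construction. Let $U=(s,a,\Xi)$. Under the *base law*, its components are independent, $s$ is uniform on $[s_0,2s_0]$, and $a$ is uniform on $[1,2]$. The variable $\Xi$ determines a number $\theta\in\{1,\dots,n_0\}$ and a function $\nu_0$ with $0\le\nu_0(y)\le Ce^{-y^4}$.

For $\beta\in[1/2,2]$, let $g_U$ be the $N(-\theta^{-1}\log a,\ \beta/\theta)$ density, and let $\pi_U=s\nu_0/g_U$. Choose $s_0$ small enough that $\pi_U\le1/2$ always. Then (A.4) holds with $\nu=s\nu_0$.

Call $\tau=(|A|,S_A)$ the *type* of $A$, and put $e_\tau=E(s^{|A|}a^{S_A})$. Expectations in this construction refer to the base law.

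**Lemma 3.** *There is an $\epsilon_0>0$, depending only on the design and $s_0$, with the following property. Given functions $\omega_\tau(\Xi)$ bounded by $\epsilon_0$, one for each type of nonempty set, there is a law for $U$ under which every nonempty $A$ of type $\tau$ has*

$$
q_A(y_A)=e_\tau E\Big[(1+\omega_\tau)\prod_{t\in A}\nu_0(y_t)\,\exp\Big\{\theta\Big(\sum_{t\in A}z_ty_t-\beta Q_A/2\Big)\Big\}\Big].
$$

**Proof.** The functions $s^ra^S$ for distinct types $(r,S)$, including $(0,0)$, are linearly independent on the rectangle. Inverting their Gram matrix gives bounded functions $\chi_\tau(s,a)$ such that $E(\chi_\tau s^ra^S)=e_\tau1\{(r,S)=\tau\}$ for all types $(r,S)$.

Give $U$ the density $1+\sum_{\tau\neq(0,0)}\chi_\tau\omega_\tau$ relative to the base law. This density integrates to one, and it is positive if $\epsilon_0$ is small. The formula follows from (A.4). ∎

**Proof of Theorem 6.** Suppose there is no balanced pair. Then $Q_A$ is a function of the type of $A$. Take $\theta=1$ and $\nu_0(y)=e^{-y^4}$. Compare the base law at $\beta=1$ with the law of Lemma 3 at $\beta=1+\delta$, where $1+\omega_\tau=e^{\delta Q_A/2}$ and $\delta>0$ is small. All $q_A$ agree, and each specification has a common variance. By (A.5), $\beta$ is not identifiable.

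Suppose now that $A,B$ is a balanced pair. Then the design is not constant. In the common-variance model, $\theta$ is nonrandom. By (A.4), $q_{\{t,t'\}}(y,y')$ is a positive symmetric function times $\exp\{\theta(z_{t'}-z_t)(y'-y)/2\}$. The mean of (5.1) therefore has derivative zero at $\vartheta=\theta$, and it has a positive second derivative. So $\theta$ is identified, and $\beta=0$ exactly when $\theta=0$.

Again by (A.4), with expectations under the true law,

$$
EG_A(\theta)=E\Big\{\Big(\int k\nu\Big)^{|A|}a^{S_A}\Big\}e^{-\theta\beta Q_A/2}>0 .
$$

The first factor is the same for $A$ and $B$. Hence

$$
\log\{EG_B(\theta)/EG_A(\theta)\}=\theta\beta(Q_A-Q_B)/2,
$$

which identifies $\beta$ when $\theta\ne0$.

The functions (5.1), $G_A$ and $G_B$ are smooth in $\vartheta$. They and their derivatives are bounded for $\vartheta$ in compact sets. Convexity gives consistency of $\widehat\theta$. Taylor expansion then gives joint asymptotic normality of $(\widehat\theta,\bar G_A,\bar G_B)$, and the delta method completes the proof. ∎

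**Proof of Theorem 1(c).** It is enough to treat $T=3$, since artificial visits can be added and then discarded. Use the scalar covariates $z_t=Z_t^\top\beta_0$, and compare the coefficients $1$ and $1+\delta$. Take $\theta=1$ and $\nu_0(y)=e^{-y^4}$. We construct a reweighting that is small uniformly in $z$.

Let $S_*$ and $Q_*$ be the sums over all three visits. For $|A|=r$, we have $Q_A=Q_r(S_A)$, where

$$
Q_1(S)=S^2,\qquad Q_2(S)=Q_*-(S_*-S)^2,\qquad Q_3(S)=Q_* .
$$

For each $r$, list the values of $S_A$ with $|A|=r$ as three nodes, allowing repetition. We seek $\omega_r(a)$ such that the two functions

$$
S\mapsto E\{\omega_r(a)a^S\},\qquad S\mapsto(e^{\delta Q_r(S)/2}-1)E(a^S)
$$

have the same Newton divided differences of orders $0,1,2$ at these nodes. The two functions then agree at the nodes.

The three divided differences of $S\mapsto a^S$ are continuous in the nodes. As functions of $a$, they span the functions $a^S(\log a)^j$, where $S$ is a node and $j$ is below its multiplicity. They are therefore linearly independent, even at repeated nodes. By compactness, their Gram matrix has a uniformly bounded inverse for bounded $z$.

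The target divided differences are $O(\delta)$ uniformly in $z$. So there is a solution $\omega_r$ in this span that is continuous in $z$ and satisfies $|\omega_r|\le C\delta$.

Choose polynomials $\chi_r(s)$ with $E\{\chi_r(s)s^j\}=E(s^r)1(j=r)$ for $j=0,\dots,3$. At coefficient $1$, use the base law. At coefficient $1+\delta$, give $(s,a)$ the conditional density $1+\sum_{r=1}^3\chi_r(s)\omega_r(a)$ given $Z$, relative to the base law. For small $\delta$, this is a probability density.

The reweighting multiplies $E(s^{|A|}a^{S_A})$ by $e^{\delta Q_A/2}$. By (A.4), all $q_A$ agree. By (A.5), so do the observed laws. ∎

### A.5 Proof of Theorem 3

Use the construction of Section A.4, with $\theta$ uniform on $\{1,\dots,n_0\}$ and independent of $\nu_0$. The function $\nu_0$ will take values in $[1/2,3/2]$ on $[-L,L]$ and vanish elsewhere.

The resulting mechanisms vanish outside $[-L,L]$. Replacing $\pi_U$ by $\max(\pi_U,\epsilon'/N)$ makes them positive and changes the law of the sample by at most $T\epsilon'$ in total variation. Since $\epsilon'>0$ is arbitrary, we may compute with the unmodified mechanisms.

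Let $P_0$ be the observed law from the base law at $\beta=1-\delta$. Let $P_1$ be the observed law from Lemma 3 at $\beta=1$. Both lie in the class of part (b) for a large fixed $K$. For the design of part (a), take $L=18$ and $I=[0,1]$. Both laws then satisfy (A1)–(A3) for all large $K$.

Put $x_A=\exp(\sum_{t\in A}z_ty_t-Q_A/2)$. Lemma 3 gives

$$
q^1_A-q^0_A=e_\tau E\Big[\{\omega_\tau-(e^{\theta\delta Q_A/2}-1)\}\,x_A^\theta\prod_{t\in A}\nu_0(y_t)\Big]. \tag{A.6}
$$

Under $P_0$, the density (A.5) is bounded below on $[-L,L]^{|A|}$, because $\pi_U\le1/2$ and each $p_t$ is bounded below on $[-L,L]$. By (A.5) and the Cauchy–Schwarz inequality,

$$
\chi^2(P_1,P_0)\le C\sum_{A\ne\emptyset}\|q_A^1-q_A^0\|_2^2 . \tag{A.7}
$$

**Proof of (a).** Take $n_0=4$. For $z=(-3,-1,1,3)$, every set is determined by its type, except that $\{1,4\}$ and $\{2,3\}$ share the type $(2,0)$. For all other types, choose $\omega_\tau=e^{\theta\delta Q_A/2}-1$, which makes (A.6) vanish. It remains to choose $\nu_0$ and $\omega=\omega_{(2,0)}$.

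The two remaining sets have covariates $(-k,k)$, with $k=1$ or $k=3$. At outcomes $(y,y+d)$, we have $x_A=x_k(d)=\exp(kd-k^2)$.

*Step 1: an exact solution with poles.* Consider the linear system

$$
\sum_{\theta=1}^4\Phi_\theta(d)\,x_k(d)^\theta=\sum_{\theta=1}^4\delta^{-1}(e^{\theta\delta k^2}-1)\,x_k(d)^\theta,\qquad k=\pm1,\pm3 . \tag{A.8}
$$

For $k\ne k'$, the equality $x_k(d)=x_{k'}(d)$ holds only at $d=k+k'$. So this Vandermonde system has a unique solution for $d\notin\mathcal J=\{0,\pm2,\pm4\}$. The solution is even in $d$, because changing the sign of $d$ permutes the equations.

In Lagrange's formula, the denominators $x_k\prod_{k'\ne k}(x_k-x_{k'})$ have only simple real zeros. The coefficients $\delta^{-1}(e^{\theta\delta k^2}-1)$ are bounded for $\delta\le1/2$. Therefore

$$
\Phi_\theta(d)=\sum_{j\in\mathcal J}\frac{c_{\theta j}}{d-j}+\Phi^0_\theta(d),
$$

where $c_{\theta,-j}=-c_{\theta j}$ and $\Phi^0_\theta$ is smooth and even. The $c_{\theta j}$ and the $C^2$ norm of $\Phi_\theta^0$ on $[-2L-1,2L+1]$ are bounded uniformly in $\delta$.

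The right side of (A.8) has no poles. Hence

$$
\sum_\theta c_{\theta j}\,x_k(j)^\theta=0\qquad\text{for all }j\text{ and }k. \tag{A.9}
$$

*Step 2: smoothing the poles.* Fix a smooth odd function $f_0$ with $f_0(x)=1/x$ for $|x|\ge1$. Fix a smooth even cutoff $\chi_0$ that equals one on $[-2L,2L]$ and is supported in $[-2L-1,2L+1]$. For $0<h\le1$, define the even function

$$
\kappa_\theta(d)=\delta\Big\{\sum_{j\in\mathcal J}\frac{c_{\theta j}}{h}f_0\Big(\frac{d-j}h\Big)+\chi_0(d)\Phi^0_\theta(d)\Big\}.
$$

The $L^2$ Fourier transform of $f_0$ is bounded. Indeed, $f_0(x)-x/(1+x^2)$ is integrable, and $x/(1+x^2)$ has a bounded transform. The transform of $f_0$ is also $O(\xi^{-2})$, because $f_0''$ is integrable. Scaling and Fourier inversion now give

$$
\kappa_\theta(d)=\int\widehat\kappa_\theta(\xi)\cos(\xi d)\,\mathrm d\xi,\qquad|\widehat\kappa_\theta(\xi)|\le\frac{C\delta}{1+h^2\xi^2}. \tag{A.10}
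$$

For $|d|\le2L$, we have $\kappa_\theta=\delta\Phi_\theta$ unless $|d-j|<h$ for some $j\in\mathcal J$. In that case,

$$
\Big|\sum_\theta(\kappa_\theta-\delta\Phi_\theta)x_k^\theta\Big|=\delta\,\Big|\frac1hf_0\Big(\frac{d-j}h\Big)-\frac1{d-j}\Big|\,\Big|\sum_\theta c_{\theta j}x_k(d)^\theta\Big|\le C\delta . \tag{A.11}
$$

The bound holds because the middle factor is at most $C/|d-j|$, while the last is at most $C|d-j|$ by (A.9).

*Step 3: realization by random mechanisms.* Let $\xi$ have density $\rho$ proportional to $h\{h\xi-\sin(h\xi)\}/(h\xi)^3$. Its characteristic function is $(1-|d|/h)_+^2$, and

$$
\rho(\xi)\ge \frac{h}{C(1+h^2\xi^2)}.
$$

Independently, let $\varphi$ be a uniform phase and let $\zeta$ be uniform on $\{0,1\}$. Take $\Xi=(\theta,\xi,\varphi,\zeta)$ and

$$
\nu_0(y)=\Big\{1+\frac\zeta2\cos(\xi y+\varphi)\Big\}1(|y|\le L),\qquad\omega=16(2\zeta-1)\frac{\widehat\kappa_\theta(\xi)}{\rho(\xi)} .
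$$

For $y$ and $y+d$ in $[-L,L]$, the average of $\nu_0(y)\nu_0(y+d)$ over $\varphi$ is $1+\zeta\cos(\xi d)/8$. Hence

$$
E\{\omega\,\nu_0(y)\nu_0(y+d)\mid\theta\}=\kappa_\theta(d),\qquad E\{\nu_0(y)\nu_0(y+d)\}=1+\tfrac1{16}(1-|d|/h)_+^2 .
$$

By (A.10), $|\omega|\le C\delta/h$. Set $h=C_1\delta$, with $C_1$ large enough that $|\omega|\le\epsilon_0$. For small $\delta$, we have $h\le1$ and Lemma 3 applies.

*Step 4: conclusion.* By (A.8), the difference (A.6) vanishes for both remaining sets unless $d$ is within $h$ of $\mathcal J$. By (A.11), it is $O(\delta)$ there. So (A.7) gives

$$
\chi^2(P_1,P_0)\le C\delta^2h\le C\delta^3.
$$

Take $\delta=2c_0N^{-1/3}$, with $c_0$ small enough that the laws of the sample are within $1/4$ in total variation. Making the mechanisms positive keeps this distance below $1/2$. Now (F3) proves (a).

**Proof of (b).** Take $n_0=T!$ and fix $\epsilon>0$. For a type $(r,S)$, list the distinct vectors $\mathbf z_1,\dots,\mathbf z_n\in\mathbb R^r$ obtained by ordering the covariates of a set of that type. There are $n\le n_0$ of them.

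The numbers $x_l(y)=\exp(\mathbf z_l^\top y-\|\mathbf z_l\|^2/2)$ are distinct for almost every $y\in[-L,L]^r$. For such $y$, the system

$$
\sum_{\theta=1}^{n_0}\Phi_\theta(y)x_l(y)^\theta=\sum_{\theta=1}^{n_0}\frac{\theta\|\mathbf z_l\|^2}2x_l(y)^\theta,\qquad l=1,\dots,n, \tag{A.12}
$$

has a unique solution with $\Phi_\theta=0$ for $\theta>n$. Permuting the coordinates of $y$ permutes the equations, so the solution is symmetric in $y$.

Set the solution to zero wherever $\max_\theta|\Phi_\theta|$ exceeds a large level. Then average it over the cells of a fine product grid, using one partition of $[-L,L]$ for all coordinates and all types. The $x_l$ and the right side of (A.12) are bounded. We therefore obtain symmetric step functions $\bar\Phi_\theta$ that satisfy each equation up to an error of $L^2$ norm at most $\epsilon$.

Let $\nu_0$ be constant on each interval of the partition, with independent values uniform on $[1/2,3/2]$. Then $\prod_{j\le r}\nu_0(y_j)$ is a monomial in these values. Distinct multisets of intervals give linearly independent monomials, and $\bar\Phi_\theta(y)$ depends only on the multiset. Inverting a Gram matrix gives a bounded function $\omega^0_\tau(\theta,\nu_0)$ with

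$$
E\Big\{\omega_\tau^0\prod_{j\le r}\nu_0(y_j)\,\Big|\,\theta\Big\}=\bar\Phi_\theta(y)\,E\prod_{j\le r}\nu_0(y_j).
$$

Take $\omega_\tau=\delta\omega^0_\tau$. Lemma 3 applies once $\delta$ is below a level that depends on $\epsilon$. By (A.6), (A.12) and a Taylor expansion,

$$
\|q_A^1-q_A^0\|_2\le C(\epsilon\delta+\delta^2),
$$

where $C$ does not depend on $\epsilon$. With $\delta=2xN^{-1/2}$, (A.7) gives $\limsup_NN\chi^2(P_1,P_0)\le Cx^2\epsilon^2$. The constant $K$ defining the class also does not depend on $\epsilon$. Apply (F3) and let $\epsilon\to0$. ∎
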